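# Random bit-by-bit construction of binary orthogonal codes up to the counting threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary orthogonal optimization searches over $n\times r$ sign matrices with balanced, mutually orthogonal columns. We ask how many such columns can be chosen freely. Starting from the all-ones vector, draw each new column uniformly from the sign vectors orthogonal to the previous ones. Let $n\to\infty$ through multiples of four and fix $\varepsilon>0$. We prove that, with high probability, the number of available columns at every step $k\le(2-\varepsilon)n/\log_2 n$ is
$$2^{n-1}\big(8/(\pi n)\big)^{k/2}\exp\big(-(1+o(1))k^2/(4n)+o(1)\big).$$
The constant $2$ is optimal for this formula. It follows that there are at least $2^{(1-o(1))n^2/\log_2 n}$ partial Hadamard matrices of length $n$. For $r\le(1-\varepsilon)n/\log_2 n$, we determine the logarithm of the number of $n\times r$ ones to within $O(r^2)$. Earlier enumeration formulas are more precise but require $r=O(n^{1/3})$.

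## 1. Introduction

Write $\mathcal M(n,r):=\{B\in\{-1,1\}^{n\times r}\mid B^\top B=nI_r\}$, and let $\mathbf e$ be the all-ones vector. Spectral hashing [2] and many of its successors take the form
$$\min_B\ f(B)\quad\text{s.t.}\quad B\in\mathcal M(n,r),\ \ B^\top\mathbf e=0.\tag{1}$$
Each column of $B$ is one bit of the code. The members of $\mathcal M(n,r)$ are also called partial Hadamard matrices.

Xiao, Qian and Pan [1] gave exact penalty reformulations of (1), assuming that it is feasible. In their tests, none of six solvers returned an orthogonal code for $n=128$ and $r=7$. Algebraic constructions supply some feasible codes, but a hashing model needs a wide choice of them. We therefore ask for how long the bits can be picked freely, with no planning for later bits.

**Algorithm 1** (random bit-by-bit construction). Set $x_1=\mathbf e$. For $k=1,2,\dots$, let
$$\mathcal S_k:=\{y\in\{-1,1\}^n\mid y\perp x_1,\dots,x_k\}.$$
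Stop if $\mathcal S_k=\emptyset$. Otherwise draw $x_{k+1}$ uniformly from $\mathcal S_k$.

The matrix $(x_2,\dots,x_{r+1})$ is feasible for (1). If the constraints acted independently apart from parity, then for $4\mid n$ the size of $\mathcal S_k$ would be about
$$N_k:=2^{n-1}\Big(\frac{8}{\pi n}\Big)^{k/2}.$$
This falls below $1$ at $k=(2+o(1))n/\log_2n$, which we call the counting threshold.

### 1.1. Our Contributions

Our main result confirms this prediction, with a correction factor, up to the threshold. Throughout, $\varepsilon\in(0,1)$ is fixed and $n\to\infty$ through multiples of four.

**Theorem 1.** With probability at least $1-e^{-\sqrt n}$, Algorithm 1 satisfies
$$|\mathcal S_k|=N_k\exp\Big(-(1+o(1))\frac{k^2}{4n}+o(1)\Big)\tag{2}$$
uniformly for all $1\le k\le(2-\varepsilon)n/\log_2n$. In particular, it does not stop in this range.

For $k\ge(2+\varepsilon)n/\log_2n$ the right side of (2) lies strictly between $0$ and $1$. So the constant $2$ cannot be increased.

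**Corollary 1.**

(i) For $1\le r\le(2-\varepsilon)n/\log_2n$,
$$|\mathcal M(n,r)|\ge2^{nr-r+1}\Big(\frac8{\pi n}\Big)^{r(r-1)/4}\exp\Big(-(1+o(1))\frac{r^3}{12n}-o(r)\Big).$$
Hence $\max_r|\mathcal M(n,r)|\ge2^{(1-o(1))n^2/\log_2n}$.

(ii) For $1\le r\le(1-\varepsilon)n/\log_2n$,
$$\log_2|\mathcal M(n,r)|=nr-\tfrac14r(r-1)\log_2n+O_\varepsilon(r^2).$$

The feasible set of (1) has exactly $2^{-n}|\mathcal M(n,r+1)|$ elements, so both parts apply to it. The range in (ii) is optimal up to a factor of four. Indeed, at $r=\lceil(4+\varepsilon)n/\log_2n\rceil$ the right side is negative, while $\mathcal M(n,r)\ne\emptyset$ by [5].

The proof writes $|\mathcal S_k|$ as a $k$-dimensional Fourier integral, which presents two difficulties. Far from the origin, the integral is small only through cancellation. There we keep the early constraints exact and replace the later columns by independent vectors. Near the origin, some cosine factors become negative as $k$ approaches the threshold. There we replace the cosine by a positive log-concave function that shares its first $\Theta(\log n)$ Gaussian moments.

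### 1.2. Related Work

De Launey and Levin [3] introduced Fourier inversion for counting partial Hadamard matrices. Their proof gives an asymptotic formula when $n/r^{12}\to\infty$. Unpublished work of Canfield lowered the exponent to $4$. Davis [4] treated $n\ge Cr^3$ and found the correction $-\binom r3/(2n)$, which agrees with the one in Corollary 1(i). Ferber, Jain and Zhao [9] bounded the number of square Hadamard matrices from above. Our upper bound is a short deduction from an inequality of Rao and Yehudayoff [10].

Existence is known for much longer codes. Young [5] constructs members of $\mathcal M(n,r)$ with $r=n-O(n^{3/4})$. Such constructions do not describe codes chosen freely. Algorithm 1 and its variants have been studied computationally [6,7].

For independent random constraints, Altschuler and Niles-Weed [8] showed that discrepancy at most one is attainable once $n\ge Ck\log k$. In Algorithm 1 each constraint is itself a solution of the earlier ones, so that independence is lost.

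We also use classical ideas: Lindeberg's replacement method, moment matching, Esseen's concentration argument, and the bounds of Erdős [13] and Odlyzko [14] on sign vectors in a subspace.

### 1.3. Organization

Section 2 defines a regularity property of the code. Section 3 shows that regularity implies (2), and Section 4 shows that Algorithm 1 preserves it. Section 5 concludes. The proofs are in Appendix A.

## 2. Preliminaries

Put $\ell:=\ln n$ and $\gamma:=\varepsilon/2$. All step indices are at most $(2-\varepsilon)n/\log_2n$, so
$$L:=n/k\ge0.72\,\ell,\qquad n^{k/2}\le2^{(1-\gamma)n},\qquad N_k=e^{o(n)}2^nn^{-k/2}.$$
The letter $C$ denotes an absolute constant that may change. Error terms are deterministic and uniform in $k$, and $n$ is large. We write $\|\cdot\|$ for the Euclidean or spectral norm.

### 2.1. Log-concave Measures

A density on a Euclidean space is *$\alpha$-log-concave* if its product with $e^{\alpha\|u\|^2/2}$ is log-concave. It may vanish outside a convex set.

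**Lemma 1** (see [11,12]).

(i) Under an $\alpha$-log-concave law, every $\lambda$-Lipschitz function $F$ satisfies $\mathbb Ee^{F-\mathbb EF}\le e^{\lambda^2/(2\alpha)}$.

(ii) Marginals of log-concave functions are log-concave. Convolving an $\alpha$-log-concave density with a Gaussian of variance $\varsigma^2$ gives an $\alpha/(1+\alpha\varsigma^2)$-log-concave density.

### 2.2. The Fourier Representation and Regular Codes

Let $\mathcal S_0$ consist of the sign vectors with an even number of negative entries. We draw $x_1$ uniformly from $\mathcal S_0$. Multiplying all vectors entrywise by $x_1$ recovers Algorithm 1. Since $4\mid n$, we have $\mathcal S_1\subset\mathcal S_0$, and all inner products within $\mathcal S_0$ are multiples of $4$.

Let $\mathcal F_k$ be the history up to $x_k$, and let $\mu_k$ be uniform on $\mathcal S_k$. For $\zeta\in\mathbb C^n$ put
$$Z_k(\zeta):=\sum_{y\in\mathcal S_k}e^{\mathrm i\zeta^\top y},\qquad\hat\mu_k(\zeta):=Z_k(\zeta)/|\mathcal S_k|.$$
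Then
$$Z_0(\zeta)=2^{n-1}\Big(\prod_t\cos\zeta_t+\prod_t\sin\zeta_t\Big),\qquad Z_k(\zeta)=\frac2\pi\int_{-\pi/4}^{\pi/4}Z_{k-1}(\zeta+\theta x_k)\,d\theta.\tag{3}$$

Let $V$ be the span of $x_1,\dots,x_k$, and let $P=n^{-1}\sum_{i\le k}x_ix_i^\top$ be its projector. Note that $P_{tt}=k/n$. For a small constant $K$, define
$$\mathcal B:=\{u\in V\mid\|u\|^2\le Kn\},\qquad M(\zeta):=(2\pi)^{-k/2}\int_{\mathcal B}\prod_t\cos(u_t+\zeta_t)\,du.$$
When (3) is iterated, the cosine term on $\{\|\theta\|^2\le K\}$ contributes exactly $N_kM(\zeta)$.

**Definition 1.** Step $k$ is *regular* if:

- **(R1)** $\|P_{SS}\|\le\eta_0$ whenever $|S|\le2Kn$;
- **(R2)** $\|P_{SS}-\frac knI\|\le\ell^{-5/4}$ whenever $|S|\le n^{0.97}$;
- **(R3)** $|Z_k(\zeta)/N_k-M(\zeta)|\le e^{-\tau n}$ for all $\zeta\in\mathbb C^n$ with $\|\zeta\|\le\tau\sqrt n$.

Let $\mathcal G_k$ be the event that steps $0,\dots,k$ are all regular.

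The constants are chosen in the following order. The absolute constant $\eta_0\le0.1$ is fixed in A.3. Lemma 6 supplies $C_*$, which depends only on $\varepsilon$. Then $K$ is taken small in terms of $\eta_0$ and $\gamma$. Finally,
$$\tau:=\gamma K/(30C_*).$$

## 3. The Admissible Bits of a Regular Code

Call $k$ *early* if $L>100\ell$, and *late* otherwise. Put $\beta:=n^{-9}$ for early $k$ and $\beta:=n^{-0.4}$ for late $k$. We first construct the substitute for the cosine.

**Lemma 2.** There are absolute constants $R,\eta>0$ and, for each $k$, an even entire function $p$, positive on $\mathbb R$, such that the following hold with $d:=\cos-p$.

(i) On $\mathbb R$ we have $1-O(1/\ell)\le-(\ln p)''\le15$. Also $p(u)\le e^{-0.59u^2}$ for $|u|\ge1$.

(ii) In the strip $|\operatorname{Im}z|\le1/\ell$ we have $d(z)=O(1)$, and $d(z)=O(\beta)$ if also $|\operatorname{Re}z|\le1$.

(iii) For real $u,h$,
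$$|p(u+\mathrm ih)|\le p^\sharp(u+\mathrm ih):=p(u)e^{g(u,h)h^2},$$
where $g=\frac12+C\ell^{-1/2}$ if $|u|\le3\ell^{-1/4}$ and $|h|\le\ell^{-2}$, and $g=100\ell$ otherwise.

(iv) Let $k$ be late and $|\zeta|\le\ell^{-3}$. If $G$ is holomorphic and $|G(z)|\le e^{\eta L(\operatorname{Re}z)^2}$ on $|\operatorname{Im}z|\le R+1$, then
$$\Big|\int_{\mathbb R}d(z+\zeta)G(z)e^{-Lz^2/2}\,dz\Big|\le n^{-3}.$$
If the bound on $G$ is assumed only on $\mathbb R$, the left side is at most $n^{-1/4}$.

For $T\subset[n]$, let $V_T:=\{u\in V\mid u_T=0\}$. Let $\nu_T$ be the law on $V_T$ with density proportional to $\prod_{t\notin T}p(u_t)$.

**Lemma 3.** Let $a,h\in\mathbb R^{[n]\setminus T}$ with $a\perp V_T$, and let $0\le\kappa\le0.01$. Let $\bar h$ retain the entries of $h$ of modulus greater than $\ell^{-2}$. Then $F(u):=\prod_{t\notin T}p^\sharp(u_t+a_t+\mathrm ih_t)/p(u_t)$ satisfies
$$\ln\|F\|_{L^{1+\kappa}(\nu_T)}\le-\big(\tfrac12-8\kappa-C\ell^{-1/2}\big)\|a\|^2+\big(\tfrac12+C\ell^{-1/2}\big)\|h\|^2+100\ell\|\bar h\|^2.$$

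We compare $M$ with
$$I(\zeta):=(2\pi)^{-k/2}\int_V\prod_tp(u_t+\zeta_t)\,du.$$

**Lemma 4.** Assume (R1) and (R2).

(i) $I(0)=\exp(-(1+o(1))k^2/(4n)+o(1))$.

(ii) If $\zeta=\xi+\mathrm iv$ with $\xi\perp V$ and $\|\zeta\|_\infty\le\ell^{-3}$, then
$$|M(\zeta)-I(\zeta)|\le Cn^{-0.1}I(0)\mathcal E(\zeta),\qquad\mathcal E(\zeta):=e^{-\|\xi\|^2/4+(1/2+C\ell^{-1/2})\|v\|^2}.$$

(iii) For real $v$ we have $|M(\mathrm iv)|\le I(0)e^{n^{0.9}+2\|v\|^2}$. If $\|v\|_\infty\le\lambda\le0.1$, then also
$$|M(\mathrm iv)|\le I(0)e^{n^{0.9}+O(k\lambda^2)}\prod_t\cosh v_t.$$

**Proposition 1.** At a regular step $k$, formula (2) holds, and $y\sim\mu_k$ has the following properties.

(a) $|\hat\mu_k(\xi)|\le2e^{-\|\xi\|^2/4}$ if $\xi\perp V$ and $\|\xi\|_\infty\le\ell^{-3}$.

(b) $\mathbb Ee^{\langle v,y\rangle}\le2e^{o(n\lambda^2)}\prod_t\cosh v_t$ if $\|v\|_\infty\le\lambda\le\tau$.

(c) $\mathbb Ee^{\langle v,y\rangle}$ is at most $2e^{\|v\|^2}$ if $\|v\|_\infty\le\ell^{-3}$, and at most $2e^{n^{0.9}+2\|v\|^2}$ if $\|v\|\le\tau\sqrt n$.

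(d) $\mathbb E\langle w,y\rangle^2=1+O(\ell^{-1/2})$ for unit vectors $w$ with at most $n^{0.97}$ nonzero entries.

## 4. The Preservation of Regularity

The first lemma says that a set fixed in advance is unlikely to gain much relative weight.

**Lemma 5.** Let $j\le i$, and let $f:\{-1,1\}^n\to[0,1]$ be $\mathcal F_j$-measurable. Outside an event of probability at most $n^{-3n}$, on $\mathcal G_i$ we have
$$\mathbb E_{\mu_i}f\le e^{o(n)}\big(\mathbb E_{\mu_j}f+2^{-\gamma n}\big).$$

The second rules out hidden congruences among the admissible bits.

**Lemma 6.** There is $C_*\ge1$, depending only on $\varepsilon$, with the following property. For each fixed $\theta_0>0$, uniformly in $\theta_0\le|\theta|\le\pi/4$,
$$\mathbb E\Big[\mathbf 1_{\mathcal G_k}\,\mathbb E_{y,y'\sim\mu_k}\big|\hat\mu_k(\theta(y-y'))\big|^{C_*/\theta^2}\Big]\le2^{-\gamma n/2+o(n)}.$$

We enlarge $C_*$ so that $1+e^{-2C_*}\le2^{\gamma/2}$.

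**Proposition 2.** Step $0$ is regular. For $k\ge1$, the probability that $\mathcal G_{k-1}$ holds and (R3) fails at step $k$ is at most $e^{-\tau n}$.

**Proposition 3.** The probability that $\mathcal G_{k-1}$ holds and (R1) or (R2) fails at step $k$ is at most $e^{-n^{0.98}}$.

Summing these probabilities over $k$ and applying Proposition 1 proves Theorem 1.

## 5. Conclusions

When $4\mid n$, randomly chosen bits of a balanced orthogonal code leave the predicted number of further choices until $(2-o(1))n/\log_2n$ bits have been used. We have not proved that Algorithm 1 stops near that point, nor that its steps can be carried out in polynomial time. The upper bound in Corollary 1 covers only half of the range of the lower bound.

## Appendix A. Proofs

### A.1. Proof of Lemma 2

Let $U$ be the even $C^2$ function that equals $-\ln\cos$ on $[-1.3,1.3]$ and has constant second derivative outside. Then $1\le U''\le14$, and $U(u)\ge0.6u^2$ for $|u|\ge1$. Let $\varphi$ be the centered Gaussian density of variance $\varsigma^2=1/(200\ell)$. Set
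$$p_0:=e^{-U}+b,\qquad p:=e^{\varsigma^2/2}p_0*\varphi,\qquad\text{so that}\quad d=e^{\varsigma^2/2}(\cos-p_0)*\varphi.$$
For early $k$ take $b=0$.

For late $k$, define $1/L_1:=1/L+\varsigma^2$, so $0.7\ell\le L_1\le100\ell$. Let $D:=\lfloor\delta\ell\rfloor$ for a small absolute $\delta>0$. Fix a smooth even $\chi\ge0$ supported in $[-\frac12,\frac12]$ and equal to $1$ on $[-\frac14,\frac14]$. Let $f_0$ be the polynomial of degree less than $D$ such that
$$\int\chi f_0f\,du=\int(\cos u-e^{-U(u)})f(u)e^{-L_1u^2/2}\,du\qquad(\deg f<D).$$
It is even. Take $b:=\chi f_0e^{L_1u^2/2}$.

Expansion in Legendre polynomials on $[-\frac14,\frac14]$ gives $|f(z)|\le(C+C|z|)^D\|f\|_{L^2(\chi)}$ for complex $z$. Since $\cos-e^{-U}$ vanishes on $[-1.3,1.3]$, we get $\|f_0\|_{L^2(\chi)}\le C^De^{-0.8L_1}$. For small $\delta$ it follows that
$$\|b\|_{C^2}\le C^D\ell^2e^{-0.67L_1}\le n^{-0.4}.$$
Convolution with $\varphi$ maps $fe^{-Lu^2/2}$ to $e^{-L_1u^2/2}$ times a polynomial of the same degree. Therefore
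$$\int d(u)f(u)e^{-Lu^2/2}\,du=0\qquad(\deg f<D).\tag{4}$$

(i) We have $1-O(\beta)\le-(\ln p_0)''\le15$. The lower bound passes to $p$ by Lemma 1(ii). The upper bound passes because averages of log-convex functions are log-convex. The tangent line bound for $\ln p_0$ gives $p(u)\le p_0(u)e^{O((1+u^2)/\ell)}$, which proves the tail estimate.

(ii) Use $|\varphi(u+\mathrm ih)|=\varphi(u)e^{100\ell h^2}$ and $\int_{|u|>0.3}\varphi\le2n^{-9}$.

(iii) The same identity gives the bound with $g=100\ell$. In the smaller region, (ii) and Cauchy's estimate give $(\ln p)''=-1+O(\ell^{-1/2})$. Taylor's formula in $h$ finishes the proof.

(iv) The second assertion follows from (ii) and $L\ge0.72\ell$. For the first, shift the contour to obtain $\int d(z)G_1(z)e^{-Lz^2/2}dz$, where
$$G_1(z):=G(z-\zeta)e^{L\zeta z-L\zeta^2/2},\qquad|G_1(z)|\le2e^{2\eta L(\operatorname{Re}z)^2}\quad(|\operatorname{Im}z|\le R).$$
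Choose $R$ so that $(4/R)^D\le n^{-6}$. Then choose $\eta\le0.01$ so that $|G_1|\le n$ on $|z|\le R$.

By (4) we may subtract from $G_1$ its Taylor polynomial $f$ of degree $D-1$. On $[-4,4]$ the difference is at most $2n^{-5}$. For real $|z|>4$ we have $|f(z)|\le nD|z|^D$, so the integrand is $O(n\ell e^{-0.45Lz^2})$. Its integral over $|z|>4$ is $o(n^{-3})$. ∎

### A.2. Proof of Lemma 3

Let $\alpha=1-O(1/\ell)$ be the lower bound in Lemma 2(i), and put $r_a(u):=\prod_{t\notin T}p(u_t+a_t)/p(u_t)$. By Lemma 1(ii), $e^{\alpha\|a\|^2/2}\mathbb E_{\nu_T}r_a$ is an even log-concave function of $a\perp V_T$. Hence $\mathbb E_{\nu_T}r_a\le e^{-\alpha\|a\|^2/2}$.

Put $\kappa':=\kappa+\ell^{-1/2}$. Convexity of $\ln p(u)+7.5u^2$ gives
$$r_a^{1+\kappa'}\le r_{(1+\kappa')a}\,e^{7.5\kappa'(1+\kappa')\|a\|^2}.$$
Thus $\ln\|r_a\|_{1+\kappa'}\le(7.5\kappa'-\alpha/2)\|a\|^2$.

Let $\omega(u):=\min\{1,(\ell^{1/4}|u|-1)_+\}$. If $|u_t+a_t|>3\ell^{-1/4}$, then $\omega(u_t)+\ell^{1/2}a_t^2\ge1$. Consequently
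$$F\le r_ae^H\exp\big((\tfrac12+C\ell^{-1/2})\|h\|^2+100\ell\|\bar h\|^2+\ell^{-2}\|a\|^2\big),$$
where $H:=100\ell\sum_{|h_t|\le\ell^{-2}}h_t^2\omega(u_t)$.

Each $u_t$ is centered and $\sqrt{k/n}$-Lipschitz on $V_T$. So Lemma 1(i) gives $\mathbb EH\le\ell^{-1}\|h\|^2$. The squared Lipschitz constant of $H$ is $O(\ell^{-3/2})\|h\|^2$. Lemma 1(i) then gives $\ln\|e^H\|_{2\sqrt\ell}=O(\ell^{-1})\|h\|^2$. Hölder's inequality completes the proof. ∎

### A.3. Proof of Lemma 4

**Step 1: proof of (i).** Put $\Upsilon(u):=-\ln p(u)-u^2/2$. Then $I(0)=\mathbb E\exp(-\sum_t\Upsilon(u_t))$ for a standard Gaussian $u\in V$, whose coordinates have variance $k/n$. By Lemma 2,
$$\tfrac1{12}\min\{|u|,1\}^4-O(\beta)\le\Upsilon(u)\le\tfrac1{12}u^4+O(u^6+\beta).$$
Also $n\beta=o(1+k^2/n)$. Jensen's inequality gives the lower bound.

For the upper bound put $\lambda:=(k/n)^{0.45}$. The function $\frac1{12}\sum_t\min\{|u_t|,\lambda\}^4$ has mean $(1+o(1))k^2/(4n)$. Its squared Lipschitz constant is at most $n\lambda^6=o(k^2/n)$. Apply Lemma 1(i).

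**Step 2: large coordinates.** Write $\nu:=\nu_\emptyset$. By Lemma 2(i) and (ii), there is an absolute $C_1$ such that, for real $u$ and $|\zeta|\le\ell^{-3}$,
$$\max\Big\{1+\frac{e|d(u+\zeta)|}{p(u+\operatorname{Re}\zeta)},\ \frac{\max\{|\cos u|,\frac12\}}{p(u)}\Big\}\le e^{C_1\beta+C_1(|u|-0.9)_+^2}.\tag{5}$$
Put $X(u):=\big(\sum_t(|u_t|-0.9)_+^2\big)^{1/2}$ and $Y:=e^{C_1n\beta+C_1X^2}$.

At each point of $\mathcal B$, the convex function $X$ has a subgradient of norm at most $1$ with at most $2Kn$ nonzero entries. By (R1), $X$ is therefore $\sqrt{\eta_0}$-Lipschitz on $\mathcal B$. Moreover $\nu(\mathcal B)=1-o(1)$, and both $\mathbb E_\nu X^2$ and $\nu(X>0)$ are $O(ne^{-0.4L})$.

Apply Lemma 1(i) to $\nu$ conditioned on $\mathcal B$, with $\eta_0$ small in terms of $C_1$. This gives $\|\mathbf 1_{\mathcal B}Y\|_{202}\le2\exp(Cn\beta+Cne^{-0.4L})$. Hence
$$\|\mathbf 1_{\mathcal B}Y\|_{202}\le e^{n^{0.9}}\ \text{ for all }k,\qquad\|\mathbf 1_{\mathcal B}(Y-1)\|_{101}\le n^{-0.1}\ \text{ for early }k.\tag{6}$$

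**Step 3: proof of (iii).** Put $m:=\max\{|\cos u|,\frac12\}$. From $|\cos(u+\mathrm iv)|^2=\cos^2u+\sinh^2v$ and Bernoulli's inequality,
$$|\cos(u+\mathrm iv)|\le m(\cosh v)^{1/m^2}\le m\cosh v\cdot e^{1.5v^2\min\{1,u^2\}}.$$
Take the product over coordinates and use (5) and (6). This gives the first bound. For the second, use the Cauchy–Schwarz inequality and $\mathbb E_\nu e^{3\lambda^2\|u\|^2}\le e^{O(k\lambda^2)}$. The latter follows from Lemma 1(i) on writing the integrand as a Gaussian average of exponentials of linear functions.

**Step 4: expansion for (ii).** Write $\cos=p+d$ and expand
$$\prod_t\cos(u_t+\zeta_t)=\sum_T\prod_{t\in T}d(u_t+\zeta_t)\prod_{t\notin T}p(u_t+\zeta_t).$$
Lemma 3, with $T=\emptyset$, $a=\xi$ and $h=v$, gives $\|F\|_{1.01}\le\mathcal E(\zeta)$.

For early $k$, the terms with $T\ne\emptyset$ contribute at most $I(0)\mathbb E_\nu[\mathbf 1_{\mathcal B}F(Y-1)]$ to $M(\zeta)$. For late $k$, those with $|T|>n^{0.95}$ contribute at most $e^{-n^{0.95}}I(0)\mathbb E_\nu[\mathbf 1_{\mathcal B}FY]$, because of the factor $e$ in (5). Both are within the claimed error by (6) and Hölder's inequality.

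There remain $e^{o(n)}$ terms. By Lemma 2 and (R1), each integrand is at most $e^{o(n)-\|u\|^2/4}$ in modulus. We may thus extend their integrals from $\mathcal B$ to $V$, at total cost $e^{-Kn/8+o(n)}$. This is negligible because $I(0)\mathcal E(\zeta)\ge e^{-o(n)}$.

Call the extended terms $J_T$, so that $J_\emptyset=I(\zeta)$. The early case is now complete.

**Step 5: small sets $T$ for late $k$.** Let $1\le j:=|T|\le n^{0.95}$, and put $W:=P_{\cdot T}P_{TT}^{-1}$. For real $z$ we have $Wz\in V$, $(Wz)_T=z$ and $Wz\perp V_T$. By (R2),
$$W^\top W=P_{TT}^{-1}=L\big(I+O(\ell^{-1/4})\big).$$
Integrating first over $V_T$ gives
$$J_T=\Gamma_T\int_{\mathbb R^T}\prod_{t\in T}d(z_t+\zeta_t)\,\Phi(z)\,dz,\qquad\Phi(z):=\mathbb E_{\nu_T}\prod_{t\notin T}\frac{p(u_t+(Wz+\zeta)_t)}{p(u_t)}.$$
Here $\Phi$ is entire and $\Gamma_T>0$ does not depend on $\zeta$. Apply the same decomposition to $I(0)$. Jensen's inequality, evenness and Lemma 2(i) give
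$$I(0)\ge\Gamma_T\,p(0)^j\int e^{-7.5\|Wz\|^2}dz\ge\Gamma_T\,\ell^{-j}.\tag{7}$$

Call a coordinate $t$ *bad* if $|(Pv)_t|>1/\ell$. There are at most $\ell^2\|v\|^2$ bad coordinates. Let $z=z'+\mathrm iz''$, where $\|z''\|_\infty\le R+1$ and $z''$ vanishes on bad coordinates. We apply Lemma 3 with $\kappa=0$, taking $a$ and $h$ to be the restrictions of $Wz'+\xi$ and $Wz''+v$ to $[n]\setminus T$. There are three terms to estimate.

First, $a\perp V_T$, and
$$\|a\|^2=\|Wz'\|^2+\|\xi\|^2-\|z'+\xi_T\|^2\ge(1-o(1))L\|z'\|^2+\|\xi\|^2-j.$$

Second, $\|(Pv)_T\|^2\le2\|v\|^2/L$, so
$$\langle Wz'',v\rangle=\langle z'',P_{TT}^{-1}(Pv)_T\rangle=O\big(j+\ell^{1/4}\sqrt j\,\|v\|\big).$$
It follows that $\|h\|^2\le L\|z''\|^2+(1+C\ell^{-1/2})\|v\|^2+j\ell/20$.

Third, let $S$ be the support of $\bar h$. On $S$ we have $|(Wz'')_t|\ge|h_t|/2>\ell^{-2}/2$, so $|S|=O(\ell^5j)$. Condition (R2) for $S\cup T$ gives
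$$\|\bar h\|\le2\|P_{ST}P_{TT}^{-1}z''\|=O(\ell^{-1/4}\sqrt j).$$
Hence $\ell\|\bar h\|^2=o(j\ell)$.

Together these estimates yield
$$\big|\Phi(z)e^{L\sum_tz_t^2/2}\big|\le\mathcal E(\zeta)\,n^{j/20}e^{\eta L\|z'\|^2}.$$
Apply Lemma 2(iv) one variable at a time, using its second assertion at bad coordinates. With (7), this gives
$$|J_T|\le I(0)\mathcal E(\zeta)\prod_{t\in T}\rho_t,$$
where $\rho_t=n^{-1/6}$ for bad $t$ and $\rho_t=n^{-2}$ otherwise. Finally,
$$\sum_{T\ne\emptyset}\prod_{t\in T}\rho_t\le\exp\big(n^{-1}+n^{-1/6}\ell^2\|v\|^2\big)-1\le2n^{-0.1}e^{\ell^{-1/2}\|v\|^2}.$$
Enlarging $C$ in $\mathcal E$ proves (ii). ∎

### A.4. Proof of Proposition 1

Lemma 4 and (R3) give $|\mathcal S_k|=(1+O(n^{-0.1}))N_kI(0)$, and hence (2). For $\zeta$ as in Lemma 4(ii), they combine with Lemma 3 to give
$$|\hat\mu_k(\zeta)|\le\exp\big(-\tfrac12\|\xi\|^2+\tfrac12\|v\|^2+C\ell^{-1/2}\|\zeta\|^2\big)+O(n^{-0.1})\mathcal E(\zeta).\tag{8}$$
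By symmetry, $\mathbb Ee^{\langle v,y\rangle}=\hat\mu_k(\mathrm iv)$. Thus (8) proves (a), the first part of (c), and (b) for $\lambda\le\ell^{-3}$. Lemma 4(iii) and (R3) give the rest of (b) and (c), since $n^{0.9}=o(n\lambda^2)$ when $\lambda>\ell^{-3}$.

For (d), use
$$1+\tfrac12\ell^{-6}\mathbb E\langle w,y\rangle^2\le\hat\mu_k(\mathrm i\ell^{-3}w),\qquad1-\tfrac12\ell^{-6}\mathbb E\langle w,y\rangle^2\le\hat\mu_k(\ell^{-3}(w-Pw)).$$
Bound the right sides by (8), noting that $\|Pw\|^2=O(1/\ell)$ by (R2). ∎

### A.5. Proof of Lemma 5

Call a member of a tuple of sign vectors *free* if its distance from the span of its predecessors is at least $\sqrt n/\ell$. Put $\varrho:=\ell^7/\sqrt n$.

Suppose step $k$ is regular and $y_1,\dots,y_m\in\mathcal S_k$ are all free, with $1\le m\le\ell^2$. The triangular density on $[-\ell^{-5},\ell^{-5}]$ is at most $\ell^5$ and has a nonnegative Fourier transform. Proposition 1(a) therefore gives
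$$\mathbb P(x_{k+1}\perp y_1,\dots,y_m\mid\mathcal F_k)\le2\ell^{5m}\int_{\mathbb R^m}e^{-\|\sum_a\phi_ay_a\|^2/4}\,d\phi\le\varrho^m.$$
By iteration, any such tuple in $\mathcal S_j$ satisfies
$$\mathbb P(\mathcal G_i,\ y_1,\dots,y_m\in\mathcal S_i\mid\mathcal F_j)\le\varrho^{m(i-j)}.\tag{9}$$

Only $e^{o(n)}$ sign vectors lie within $\sqrt n/\ell$ of a subspace of dimension $m\le\ell^2$. To see this, cover its ball of radius $\sqrt n$ by $(3\ell)^m$ balls of radius $\sqrt n/\ell$. Sign vectors near the same small ball differ in at most $4n/\ell^2$ entries.

Take $m=\lfloor\ell^2\rfloor$, expand the $m$-th power below, and apply (9) to the free members of each tuple:
$$\mathbb E\Big[\mathbf 1_{\mathcal G_i}\Big(\sum_{y\in\mathcal S_i}f(y)\Big)^m\Bigm|\mathcal F_j\Big]\le\Big(\varrho^{i-j}\sum_{y\in\mathcal S_j}f(y)+e^{o(n)}\Big)^m.$$
By Markov's inequality, the probability that $\mathcal G_i$ holds and the sum over $\mathcal S_i$ exceeds $e^{4n/\ell}$ times the last bracket is at most $n^{-3n}$. Divide by $|\mathcal S_i|$ and use (2). ∎

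### A.6. Proof of Lemma 6

Put $\alpha:=4|\theta|\in(0,\pi]$. Fix $J$ with $(1-1/J)^{-1}<2^{\gamma/4}$. We first find a multiple $m$ of four, with $m\le C_*/\theta^2$ and $(m/2)^{\gamma/2}\ge2J$, and a finite sum
$$\psi(s)=\sum_a\omega_ae^{\mathrm ia\alpha s},\qquad\omega_a\ge0,\quad\omega_0,\omega_1\ge1,\quad|\psi|\le2J.$$
We require that, if $S'$ is half the sum of $m/2$ independent signs, then
$$\mathbb E|\psi(S'+s)|<2^{\gamma/2}\qquad\text{for all integers }|s|\le m.\tag{10}$$

The Fejér weights $\omega_a=(1-|a|/J)_+/(1-1/J)$ give $\psi\ge0$. The left side of (10) is then at most
$$2^{\gamma/4}\Big(1+\sum_{0<|a|<J}|\cos(a\alpha/2)|^{m/2}\Big).$$
For $\alpha\le\pi/J$, this works with $m=O_\varepsilon(\alpha^{-2})$. For any other $\alpha$ it works with large $m$, unless $\alpha/(2\pi)$ is rational with reduced denominator $q<J$. In that case take $\omega_0=\dots=\omega_{q-1}=1$ and all other weights zero. Then $\psi(s)=q\mathbf 1_{q\mid s}$, and (10) again holds for large $m$. With $m$ and the weights fixed, (10) is an open condition on $\alpha$. Compactness of $[\pi/J,\pi]$ supplies $C_*$.

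For $w\in\{-1,1\}^m$ put $\Psi(w):=|\psi(\frac12\sum_a(-1)^aw_a)|$. Let $w^1,\dots,w^n$ be the rows of a matrix with $m$ independent columns drawn from $\mu_k$. For fixed $y'$, the vector $y-y'$ has the form $-2y'\circ z$ with $z\in\{0,1\}^n$, where $\circ$ is the entrywise product. Extend the sum to $z\in\mathbb Z^n$ with weights $\prod_t\omega_{z_t}$, and expand the $m$-th power. This gives
$$\sum_{y\in\{-1,1\}^n}|\hat\mu_k(\theta(y-y'))|^m\le\mathbb E_{\mu_k^{\otimes m}}\prod_t\Psi(w^t).\tag{11}$$

Given an $n\times m$ sign matrix, let $E\subset\mathbb R^m$ be spanned by the rows that occur at least $n/\ell$ times. Write $D:=m-\dim E$. All but $o(n)$ rows lie in $E$. A nonsingular minor of the frequent rows selects $m-D$ columns whose least singular value is $\Omega_m(\sqrt{n/\ell})$. So (9) applies to these columns.

There are boundedly many possible $E$, since $m\le C_*/\theta_0^2$. By (2) and $n^{k/2}\le2^{(1-\gamma)n}$, the expectation of $\mathbf 1_{\mathcal G_k}$ times the right side of (11) is at most
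$$e^{o(n)}\max_E\max\{1,\Lambda_E\}^n,\qquad\Lambda_E:=2^{(1-\gamma)D-m}\sum_{w\in E\cap\{-1,1\}^m}\Psi(w).$$

Let $\rho$ be the fraction of sign vectors lying in $E$. Then $\rho\le2^{-D}$, because $m-D$ coordinates determine the others [14]. There are two cases.

- If $E^\perp$ is supported on at most $m/2$ coordinates, then $m/2$ signs are unconstrained. By (10), $\Lambda_E\le2^{\gamma/2}$.
- Otherwise $E^\perp$ contains a vector with more than $m/2$ nonzero entries. Erdős's Littlewood–Offord bound [13] gives $\rho\le(m/2)^{-1/2}$. Hence $\Lambda_E\le2J\rho^\gamma\le1$.

The expectation is thus at most $2^{\gamma n/2+o(n)}$. Dividing (11) by $|\mathcal S_k|\ge2^{\gamma n-o(n)}$ and using $m\le C_*/\theta^2$ proves the lemma. ∎

### A.7. Proof of Proposition 2

**Step 1: decomposition.** Iterate (3). For $u\in\mathcal B$ and $\|\zeta\|\le\tau\sqrt n$, the bound $|\sin z|\le|z|\cosh(\operatorname{Im}z)$ and the AM–GM inequality give
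$$\prod_t|\sin(u_t+\zeta_t)|\le(\sqrt K+\tau)^ne^{\tau^2n}\le e^{-n}.$$
In particular, step $0$ is regular.

Every $\theta$ with $\|\theta\|^2>K$ has a unique suffix lying in one of the sets
$$\Theta_j:=\Big\{(\theta_j,\dots,\theta_k)\in[-\tfrac\pi4,\tfrac\pi4]^{k-j+1}\Bigm|\sum_{i>j}\theta_i^2\le K<\sum_{i\ge j}\theta_i^2\Big\}.$$
Integrating the first $j-1$ variables restores $Z_{j-1}$. The volume formula for a Euclidean ball gives $\operatorname{vol}\Theta_j\le e^{o(n)}n^{-(k-j)/2}$. On $\mathcal G_{k-1}$ we therefore have $|\mathcal S_{j-1}|\operatorname{vol}\Theta_j\le e^{o(n)}N_k$. Likewise, the sine term on $\mathcal B$ contributes at most $N_ke^{-n+o(n)}$.

By the Cauchy–Schwarz and Markov inequalities, it suffices to prove, uniformly in $j$ and $\theta\in\Theta_j$, that
$$\mathbb E\Big[\mathbf 1_{\mathcal G_{k-1}}\sup_{\|\zeta\|\le\tau\sqrt n}\Big|\hat\mu_{j-1}\Big(\zeta+\sum_{i=j}^k\theta_ix_i\Big)\Big|^2\Big]\le e^{-5\tau n+o(n)}.\tag{12}$$
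Fix $j$ and $\theta$, and write $\mu:=\mu_{j-1}$. Note that $K<\sum_{i\ge j}\theta_i^2\le1$.

**Step 2: smoothing.** Put $\sigma:=\sqrt\tau$. Let $\Xi$ have independent entries with density $\varpi(z):=e^{-|z|/\sigma}/(2\sigma)$. Then $\omega:=\mathbb E\sin^2\Xi_1\in[\tau,2\tau]$. For any $A(z)=a\cos z+b\sin z$, the Cauchy–Schwarz inequality gives
$$|A(z)|^2\le\Big(\frac{\cosh^2|z|}{1-\omega}+\frac{\sinh^2|z|}{\omega}\Big)\mathbb E|A(\Xi_1)|^2\le\frac{e^{|z|^2/\omega}}{1-\omega}\,\mathbb E|A(\Xi_1)|^2.$$
The function $\hat\mu$ has this form in each coordinate. Hence, for real $\xi$,
$$\sup_{\|\zeta\|\le\tau\sqrt n}|\hat\mu(\xi+\zeta)|^2\le e^{5\tau n}\,\mathbb E_\Xi|\hat\mu(\xi+\Xi)|^2.\tag{13}$$

**Step 3: replacement.** Call an index $i\ge j$ *small* if $|\theta_i|\le\tau\sigma$, and *large* otherwise. There are at most $\tau^{-3}$ large indices. Given $\mathcal F_{j-1}$, take independent vectors $\tilde x_i$, uniform on $\{-1,1\}^n$ for small $i$ and with law $\mu$ for large $i$. Define the $\mathcal F_{j-1}$-measurable functions
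$$f_i(\xi):=\mathbb E_{\Xi,\tilde x}\Big|\hat\mu\Big(\xi+\Xi+\sum_{l=i+1}^k\theta_l\tilde x_l\Big)\Big|^2\in[0,1].$$
Each is a nonnegative mixture of products $\prod_t\varpi(z_t-\xi_t)$.

For small $i$ and $x_t=\pm1$, we can write $\varpi(z_t-\xi_t-\theta_ix_t)=a_te^{v_tx_t}$ with $|v_t|\le|\theta_i|/\sigma\le\tau$. On $\mathcal G_{i-1}$, Proposition 1(b) yields
$$\mathbb E_{x\sim\mu_{i-1}}f_i(\xi+\theta_ix)\le2e^{o(n\theta_i^2)}f_{i-1}(\xi).\tag{14}$$

For large $i$, note that $f_i$ is $2\pi$-periodic in each coordinate. It changes by a factor of at most $e$ under shifts of $\ell_1$-norm at most $\sigma$. Apply Lemma 5 to the functions $x\mapsto f_i(\xi+\theta_ix)$, with $\xi$ on a grid of at most $(7n/\sigma)^n$ points. Outside events of total probability at most $n^{-n}$, on $\mathcal G_{i-1}$ we obtain, for all $\xi$,
$$\mathbb E_{x\sim\mu_{i-1}}f_i(\xi+\theta_ix)\le e^{o(n)}\big(f_{i-1}(\xi)+2^{-\gamma n}\big).\tag{15}$$

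Whether (15) holds is determined by $\mathcal F_{i-1}$. We may therefore stop the process at its first failure or at the first irregular step. Applying (14) and (15) for $i=k,k-1,\dots,j$ gives
$$\mathbb E\Big[\mathbf 1_{\mathcal G_{k-1}}f_k\Big(\sum_{i=j}^k\theta_ix_i\Big)\Big]\le e^{o(n)}\Big(\mathbb E[\mathbf 1_{\mathcal G_{j-1}}f_{j-1}(0)]+2^{-\gamma n}\Big).\tag{16}$$

**Step 4: the independent model.** Let $s:=\sum_{i\text{ small}}\theta_i^2$, and let $\Delta$ denote Hamming distance. Expanding the square gives
$$f_{j-1}(0)\le\mathbb E_{y,y'\sim\mu}\,e^{-2s\Delta(y,y')}\prod_{i\text{ large}}|\hat\mu(\theta_i(y-y'))|.$$
On $\mathcal G_{j-1}$,
$$\mathbb E_{y,y'\sim\mu}\,e^{-2C_*\Delta(y,y')}\le(1+e^{-2C_*})^n/|\mathcal S_{j-1}|\le2^{-\gamma n/2+o(n)}.$$
Apply Hölder's inequality jointly over the history and $y,y'$. Use the exponent $C_*/s$ for the first factor, if $s>0$, and $C_*/\theta_i^2$ for the others. Their reciprocals sum to a number in $[K/C_*,1]$. By Lemma 6,
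$$\mathbb E[\mathbf 1_{\mathcal G_{j-1}}f_{j-1}(0)]\le2^{-\gamma Kn/(2C_*)+o(n)}\le e^{-10\tau n+o(n)}.$$
Together with (13) and (16), this proves (12). ∎

### A.8. Proof of Proposition 3

All sums below are stopped at the first irregular step. We use the standard $\frac14$-net bounds for matrix norms [15, Section 4.4].

**Condition (R2).** Fix a unit vector $w$ with at most $n^{0.97}$ nonzero entries. The entries of $\lambda w$ exceeding $\ell^{-3}$ in modulus have $\ell_1$-norm at most $\ell^3\lambda^2$. By Proposition 1(c),
$$\mathbb E[e^{\lambda\langle w,x_i\rangle}\mid\mathcal F_{i-1}]\le2e^{2\ell^3\lambda^2}\qquad(\lambda\in\mathbb R).$$
Thus $\langle w,x_i\rangle^2$ is conditionally subexponential with norm $O(\ell^3)$. Its conditional mean is $1+O(\ell^{-1/2})$ by Proposition 1(d). Bernstein's inequality for martingales gives
$$w^\top Pw-\frac kn=\frac1n\sum_{i\le k}\big(\langle w,x_i\rangle^2-1\big)=O(\ell^{-3/2}),$$
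except with probability $e^{-\Omega(n/\ell^9)}$. The supports and their nets comprise $e^{O(n^{0.97}\ell)}$ vectors, so a union bound proves (R2).

**Condition (R1).** Take $2K\le\gamma$. Apply Lemma 5 with $j=0$ to the indicators of all $3^n$ subcubes. Outside an event of probability at most $n^{-n}$, every sign pattern on a set $S$ with $|S|\le2Kn$ has $\mu_i$-probability at most $e^{o(n)}2^{-|S|}$, for all $i<k$. We also stop the process if this fails.

Let $w$ be a unit vector supported on such a set $S$. Obtain $w'$ by setting its $\lfloor n^{0.97}\rfloor$ largest entries to zero. Then $\|w'\|_\infty\le2n^{-0.485}$, and (R2) gives $\|P(w-w')\|=o(1)$. We claim that
$$\mathbb E_{y\sim\mu_i}e^{\lambda\langle w',y\rangle}\le2e^{3\lambda^2}\qquad(\lambda\in\mathbb R).$$
The two parts of Proposition 1(c) cover $|\lambda|\le n^{0.48}$ and $n^{0.48}\le|\lambda|\le\tau\sqrt n$. For larger $|\lambda|$, the subcube bound gives $e^{o(n)+\lambda^2/2}$. This proves the claim.

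For each unit vector $a\in\mathbb R^k$, Chernoff's bound now gives
$$\mathbb P\Big(\sum_ia_i\langle w',x_i\rangle>\tfrac13\sqrt{\eta_0n}\Big)\le2^ke^{-\eta_0n/108}.$$
The supports, together with $\frac14$-nets for $w$ and $a$, comprise at most $\binom n{\lfloor2Kn\rfloor}9^{2Kn+k}$ pairs. For small $K$ the union bound is exponentially small. Outside this event, $\|P_{SS}\|^{1/2}\le\frac23\sqrt{\eta_0}+o(1)$ for every such $S$. ∎

### A.9. Proof of Corollary 1

(i) Draw $x_1$ uniformly from the whole cube. A given sequence $(x_1,\dots,x_r)$ then has probability $2^{-n}\prod_{k=1}^{r-1}|\mathcal S_k|^{-1}$. The sequences satisfying (2) have total probability $1-o(1)$. Multiplying (2) over $k$ gives the bound. For the last assertion, take $r=\lfloor(2-\varepsilon)n/\log_2n\rfloor$ and let $\varepsilon\to0$.

(ii) Rao and Yehudayoff [10, Theorem 1] proved that for all $b,\delta>0$ there is $C'$ with the following property. If $\mathcal S\subset\{-1,1\}^n$ has size $2^{bn}$, then all but $2^{(1-b+\delta)n}$ sign vectors $x$ satisfy $|\mathcal S\cap x^\perp|\le C'|\mathcal S|/\sqrt n$.

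Passing to random subsets, with $b$ on a finite grid, makes the constant uniform. We obtain one $C'=C'(\varepsilon)\ge2$ for which every $\mathcal S$ has at most $2^{(1+\varepsilon/2)n}/|\mathcal S|$ exceptional vectors $x$.

Put $m_j:=2^n(C'/\sqrt n)^j$ and $A_j:=2^{r-j}\prod_{i=j}^{r-1}m_i$. We show by downward induction on $j$ that a set $\mathcal S$ of size at most $m_j$ contains at most $A_j$ ordered orthogonal $(r-j)$-tuples. The case $j=r$ is trivial. For $j<r$ we may assume $|\mathcal S|=\lfloor m_j\rfloor$.

Tuples whose first vector is not exceptional number at most $m_jA_{j+1}$. Averaging the induction hypothesis over subsets of size $\lfloor m_{j+1}\rfloor$ shows that $\mathcal S$ contains at most $n^{(r-j)/2}A_{j+1}$ orthogonal $(r-j-1)$-tuples. So the remaining tuples number at most
$$2^{(1+\varepsilon/2)n+1}m_j^{-1}n^{(r-j)/2}A_{j+1}\le m_jA_{j+1},$$
because $m_j^2\ge2^{2n}n^{-j}$ and $n^r\le2^{(1-\varepsilon)n}$. This completes the induction.

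Thus $|\mathcal M(n,r)|\le A_0=2^{nr+r}(C'/\sqrt n)^{r(r-1)/2}$. Together with (i), this proves (ii). ∎
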